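# Polynomial MLE error in dTBM and TBM: a short proof

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the misclassification bounds in Hu (n.d., Lemmas 2 and 4) for the MLE in the degree-corrected tensor block model (dTBM) and the tensor block model (TBM). The rates are $\sigma^2/(p^{K-1}\Delta_{\min}^2)$ and $\sigma^2/(p^{K-1}\delta_{\min})$. They hold for fixed order $K$ and a bounded number of clusters, under the non-degeneracy conditions stated below.

The proof has two ingredients, a nearest-center labeling and Jensen's inequality. It needs no net, no union bound over assignments and no outside lemma. We treat dTBM first, and TBM follows by changing one step.

## 1 Preliminary

We observe $\mathcal Y=\mathcal X^*+\mathcal E\in\mathbb R^{p_1\times\cdots\times p_K}$. The entries of $\mathcal E$ are independent and satisfy $\mathbb E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$, which includes $N(0,\sigma^2)$ noise.

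Let $E$ be the set of parameters $(z_k,\boldsymbol\theta_k,\mathcal S)$ with assignments $z_k:[p_k]\to[r_k]$, positive degree vectors $\boldsymbol\theta_k$, and a core $\mathcal S\in\mathbb R^{r_1\times\cdots\times r_K}$. Each parameter determines a signal

$$\mathcal X=\mathcal S\times_1\boldsymbol\Theta_1\boldsymbol M_1\times_2\cdots\times_K\boldsymbol\Theta_K\boldsymbol M_K,$$

where $\boldsymbol\Theta_k=\operatorname{diag}(\boldsymbol\theta_k)$ and $\boldsymbol M_k$ is the membership matrix of $z_k$. Stars mark the true parameter. The MLE is the least squares fit over $E$, and the only property of it that we use is

$$\|\mathcal Y-\mathcal X\|_F\le\|\mathcal Y-\mathcal X^*\|_F. \tag{1}$$

The misclassification error is

$$\ell(z_k,z_k^*)=\frac1{p_k}\min_{\pi}\big|\{i:\pi(z_k(i))\ne z_k^*(i)\}\big|,$$

where $\pi$ runs over the permutations of the labels $[r_k]$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and we set

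$$P=\prod_k p_k,\qquad D=\prod_k(2r_k)+2\sum_k p_kr_k.$$

Let $\boldsymbol S_k^*=\operatorname{Mat}_k(\mathcal S^*)$ be the mode-$k$ unfolding of the true core. For dTBM, define the smallest row norm and the angle gap by

$$\rho=\min_{k,a}\|\boldsymbol S^*_{k,a:}\|,\qquad 
\Delta_{\min}=\min_k\min_{a\ne b}\left\|\frac{\boldsymbol S^*_{k,a:}}{\|\boldsymbol S^*_{k,a:}\|}-\frac{\boldsymbol S^*_{k,b:}}{\|\boldsymbol S^*_{k,b:}\|}\right\|.$$

A mode with $r_k=1$ has $\ell=0$ and is left out of all gaps. Throughout, $\tau>0$ is a number such that

$$\theta_k^*(i)^2\ge\tau\quad\text{and}\quad\sum_{j:\,z_k^*(j)=a}\theta_k^*(j)^2\ge\tau p_k\qquad\text{for all }k,i,a. \tag{2}$$

**The setting of Hu (n.d.).** There $p_k\asymp p$ and $r_k\asymp r$, and the symbol $\lesssim$ absorbs $K$ and $r$. The bound $\rho\gtrsim1$ is assumed in display (2) of that note. The degrees are at least a constant $c>0$ and are balanced. That note leaves the definitions of balance and $\Delta_{\min}$ to a companion manuscript, which we take to be Hu and Wang (2023).

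Balance makes the $r_k$ sums in (2) comparable to one another. Their total is at least $c^2p_k$, so each is $\gtrsim c^2p_k/r_k$. In this setting we therefore have

$$\tau\gtrsim1,\qquad\rho\gtrsim1,\qquad D\asymp p,\qquad P\asymp p^K. \tag{3}$$

## 2 MLE error under dTBM

We bound the signal error from below by the misclassification error, and from above by the noise level.

**Lemma 1** (Signal perturbation)**.** Assume (2) and $\rho>0$. For every parameter in $E$ and every $k\in[K]$,

$$\|\mathcal X-\mathcal X^*\|_F^2\ge\tfrac14\,\tau^KP\rho^2\Delta_{\min}^2\,\ell(z_k,z_k^*).$$

*Proof of Lemma 1.* Take $k=1$, and drop this subscript from the assignments, degrees and unfolded core.

*Step 1: remove the other modes.* We have $\operatorname{Mat}_1(\mathcal X^*)=\boldsymbol\Theta_1^*\boldsymbol M_1^*\boldsymbol S^*\boldsymbol W$, where $\boldsymbol W$ is the Kronecker product of the matrices $(\boldsymbol\Theta_j^*\boldsymbol M_j^*)^\top$ for $j>1$. The rows of $\boldsymbol W$ have disjoint supports, and by (2) their squared norms are at least $\prod_{j>1}\tau p_j$. Hence $\boldsymbol R=\boldsymbol W^\top(\boldsymbol W\boldsymbol W^\top)^{-1}$ is a right inverse of $\boldsymbol W$ with $\|\boldsymbol R\|^{-2}\ge\prod_{j>1}\tau p_j$.

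Let $x_i^*$ and $x_i$ be the $i$th rows of $\operatorname{Mat}_1(\mathcal X^*)\boldsymbol R$ and $\operatorname{Mat}_1(\mathcal X)\boldsymbol R$. Since $\operatorname{Mat}_1(\mathcal X)$ has the left factor $\boldsymbol\Theta_1\boldsymbol M_1$, there are vectors $w_1,\dots,w_{r_1}$ such that

$$x_i^*=\theta^*(i)\,\boldsymbol S^*_{z^*(i):},\qquad x_i=\theta(i)\,w_{z(i)}.$$

The bound on $\|\boldsymbol R\|$ gives

$$\|\mathcal X-\mathcal X^*\|_F^2\ge\Big(\prod_{j>1}\tau p_j\Big)\sum_i\|x_i-x_i^*\|^2. \tag{4}$$

*Step 2: label by the nearest center.* Put $v_a=\boldsymbol S^*_{a:}/\|\boldsymbol S^*_{a:}\|$. For each $b\in[r_1]$, let $\phi(b)$ be a label $a$ that maximizes $\langle w_b,v_a\rangle$. The $v_a$ are unit vectors, so $v_{\phi(b)}$ is a nearest one to every positive multiple of $w_b$.

Let $I=\{i:\phi(z(i))\ne z^*(i)\}$. For $i\in I$, the vector $y=x_i/\|x_i^*\|$ is a positive multiple of $w_{z(i)}$. Therefore

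$$\Delta_{\min}\le\|y-v_{\phi(z(i))}\|+\|y-v_{z^*(i)}\|\le2\|y-v_{z^*(i)}\|=\frac{2\|x_i-x_i^*\|}{\|x_i^*\|}.$$

Since $\|x_i^*\|\ge\rho\,\theta^*(i)$, we obtain

$$\|x_i-x_i^*\|^2\ge\tfrac14\rho^2\Delta_{\min}^2\,\theta^*(i)^2\qquad\text{for }i\in I. \tag{5}$$

*Step 3: count.* If $\phi$ is a permutation, then $|I|\ge p_1\ell(z,z^*)$. Otherwise $\phi$ misses a label, and $I$ contains the whole true cluster with that label. In either case, (2) and $\ell\le1$ give

$$\sum_{i\in I}\theta^*(i)^2\ge\tau p_1\,\ell(z,z^*). \tag{6}$$

Combining (4), (5) and (6) proves the lemma. □

**Lemma 2** (Signal error via averaging)**.** With probability at least $1-e^{-D}$, every parameter in $E$ that satisfies (1) also satisfies

$$\|\mathcal X-\mathcal X^*\|_F^2\le4^{K+3}\sigma^2D.$$

*Proof of Lemma 2.* Let $B\subset\mathbb R^D$ be the convex set of tuples $u=(\mathcal G,\boldsymbol U_1,\dots,\boldsymbol U_K)$ with $\mathcal G\in\mathbb R^{2r_1\times\cdots\times2r_K}$, $\boldsymbol U_k\in\mathbb R^{p_k\times2r_k}$, $\|\mathcal G\|_F\le1$ and $\|\boldsymbol U_k\|\le1$. Define

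$$\mathcal T(u)=\mathcal G\times_1\boldsymbol U_1\times_2\cdots\times_K\boldsymbol U_K,\qquad f(u)=\langle\mathcal E,\mathcal T(u)\rangle,\qquad Z=\max_{u\in B}f(u)\ge0.$$

*Step 1: the error is at most $2Z$.* Suppose $\mathcal H=\mathcal X-\mathcal X^*$ is nonzero. The columns of $\operatorname{Mat}_k(\mathcal H)$ lie in the span of the $2r_k$ columns of $\boldsymbol\Theta_k\boldsymbol M_k$ and $\boldsymbol\Theta_k^*\boldsymbol M_k^*$. Let $\boldsymbol U_k$ hold an orthonormal basis of this span, padded with zero columns, and put

$$\mathcal G=\mathcal H\times_1\boldsymbol U_1^\top\times_2\cdots\times_K\boldsymbol U_K^\top/\|\mathcal H\|_F.$$

Then $u\in B$ and $\mathcal T(u)=\mathcal H/\|\mathcal H\|_F$. Expanding the squares in (1) gives $\|\mathcal H\|_F^2\le2\langle\mathcal E,\mathcal H\rangle\le2Z\|\mathcal H\|_F$, so $\|\mathcal H\|_F\le2Z$.

*Step 2: bound $Z$.* The $K+1$ blocks of a uniform point of $B$ are independent and centered, and $f$ is linear in each block. Hence $f(u)$ equals the average of $f$ over $u+B$. Take $u\in B$ to be a maximizer, and note that $u+B\subset2B$. For $t>0$, Jensen's inequality gives

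$$e^{tZ}\le\frac1{\operatorname{vol}B}\int_{u+B}e^{tf(v)}\,dv\le\frac1{\operatorname{vol}B}\int_{2B}e^{tf(v)}\,dv.$$

The last domain does not depend on the noise. For each fixed $v\in2B$ we have $\|\mathcal T(v)\|_F\le2^{K+1}$, so $\mathbb Ee^{tf(v)}\le e^{\nu^2t^2/2}$ with $\nu=2^{K+1}\sigma$. Since $\operatorname{vol}(2B)=2^D\operatorname{vol}B$, taking expectations yields

$$\mathbb Ee^{tZ}\le2^De^{\nu^2t^2/2}.$$

Markov's inequality with $t=2\sqrt D/\nu$ gives $\mathbb P(Z>2\nu\sqrt D)\le2^De^{-2D}\le e^{-D}$. Outside this event, $\|\mathcal H\|_F^2\le16\nu^2D=4^{K+3}\sigma^2D$. □

**Theorem 1** (Polynomial MLE error under dTBM)**.** Assume (2), $\rho>0$ and $\Delta_{\min}>0$. With probability at least $1-e^{-D}$, every fit in $E$ that satisfies (1), and hence every MLE, has

$$\ell(\hat z_k,z_k^*)\le\frac{4^{K+4}\sigma^2D}{\tau^K\rho^2\Delta_{\min}^2P}\qquad\text{for all }k\in[K].$$

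In particular, for fixed $K$ and under (3), with probability tending to one as $p\to\infty$,

$$\ell(\hat z_{k,\mathrm{MLE}},z_k^*)\lesssim\frac{\sigma^2}{p^{K-1}\Delta_{\min}^2}\qquad\text{for all }k\in[K].$$

*Proof of Theorem 1.* Compare the lower bound in Lemma 1 with the upper bound in Lemma 2. □

**Remark 1.** The second bound is Lemma 2 of Hu (n.d.). The first is non-asymptotic and keeps the complexity term $D\asymp pr+r^K$ that appears in Hu's proof.

Hu's argument pairs misclassified indices with correctly classified ones, invokes two lemmas of the companion manuscript, and uses balance to compare angles in the core with angles in the full signal. It then applies a union bound over assignments and the covering estimate of Han et al. (2022, Lemma E.5). Its display (1) also discards a term with the negative coefficient $1-d^2$, a step that does not arise here.

In our proof, the right inverse $\boldsymbol R$ recovers the true core exactly, so no comparison of angles is needed. Balance serves only to verify (2), and it can be replaced by the condition that all clusters have size $\gtrsim p$.

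**Remark 2.** The tools have clear precedents.

- Bounding misclassification by a Frobenius error is standard in spectral clustering; see Qin and Rohe (2013) and Lei and Rinaldo (2015, Lemma 5.3). Macgregor and Sun (2022) send each fitted cluster to its nearest true center and distinguish whether this map is a permutation.
- The order of $Z$ is known from the net argument of Han et al. (2022).
- Averaging over balls comes from the PAC-Bayesian method of Catoni and co-authors, in the form used by Zhivotovskiy (2024, Section 2.1) for random matrices. Aden-Ali (2025) applies that method to random tensors. In Lemma 2 it reduces to Jensen's inequality and a ratio of volumes.

Our contribution is the short proof assembled from these ideas, not the rate.

## 3 MLE error under TBM

In TBM, all true and fitted degrees equal one. Condition (2) then says that every true cluster has at least $\tau p_k$ members. The angle gap is replaced by any number $\delta_{\min}$ with

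$$0<\delta_{\min}\le\min_k\min_{a\ne b}\|\boldsymbol S^*_{k,a:}-\boldsymbol S^*_{k,b:}\|^2,$$

and rows of the core may be zero or parallel.

Following Wang and Zeng (2019), let

$$\operatorname{MCR}(\boldsymbol M_k,\boldsymbol M_k^*)=\frac1{p_k}\max_{b}\max_{a\ne a'}\min\{N_{ab},N_{a'b}\},\qquad N_{ab}=|\{i:z_k^*(i)=a,\ z_k(i)=b\}|.$$

For any permutation $\pi$, at least one of $a,a'$ differs from $\pi(b)$, and the corresponding count consists of misclassified indices. Thus $\operatorname{MCR}\le\ell$.

**Lemma 3** (Signal perturbation)**.** Assume (2). For every TBM parameter and every $k\in[K]$,

$$\|\mathcal X-\mathcal X^*\|_F^2\ge\tfrac14\,\tau^KP\,\delta_{\min}\,\ell(z_k,z_k^*).$$

*Proof of Lemma 3.* Step 1 of Lemma 1 gives (4), now with $x_i^*=\boldsymbol S^*_{z^*(i):}$ and $x_i=w_{z(i)}$. In Step 2, let $\phi(b)$ index a row of $\boldsymbol S^*$ nearest to $w_b$, and define $I$ as before. For $i\in I$,

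$$\sqrt{\delta_{\min}}\le\|x_i-\boldsymbol S^*_{\phi(z(i)):}\|+\|x_i-x_i^*\|\le2\|x_i-x_i^*\|.$$

Step 3 applies to any map $\phi$ and gives $|I|\ge\tau p_1\ell(z,z^*)$. Substituting these two bounds into (4) proves the lemma. □

**Theorem 2** (Polynomial MLE error under TBM)**.** Assume (2) and let $\delta_{\min}>0$ be as above. With probability at least $1-e^{-D}$, every TBM fit that satisfies (1), and hence every MLE, has

$$\operatorname{MCR}(\hat{\boldsymbol M}_k,\boldsymbol M_k^*)\le\ell(\hat z_k,z_k^*)\le\frac{4^{K+4}\sigma^2D}{\tau^K\delta_{\min}P}\qquad\text{for all }k\in[K].$$

For fixed $K$, $p_k\asymp p$ and $\tau\gtrsim1$, the bound is $\lesssim\sigma^2/(p^{K-1}\delta_{\min})$, and the probability tends to one as $p\to\infty$.

*Proof of Theorem 2.* TBM parameters belong to $E$, so Lemma 2 applies. Compare it with Lemma 3. For the last claim, note that $r_k\le1/\tau$, so $D\asymp p$. □

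**Remark 3.** Theorem 2 contains Lemma 4 of Hu (n.d.), and it bounds $\ell$ as well as MCR. Hu's lemma improved the rate of Wang and Zeng (2019, Theorem 2), whose dependence on $p$ is $p^{-(K-1)/2}$ up to logarithms. Their Theorem 1 bounds the squared TBM signal error with $\prod_kr_k+\sum_kp_k\log r_k$ in place of $D$. Combining that bound with Lemma 3 gives a better dependence on $r$ when the number of clusters grows. For bounded $r$ the two orders agree, and Lemma 2 covers both models at once.

## References

Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.

Han, R., Willett, R., and Zhang, A. R. (2022). An optimal statistical and computational framework for generalized tensor estimation. *The Annals of Statistics*, 50(1):1–29.

Hu, J. (n.d.). (Polynomial) MLE error in dTBM and TBM. Research note.

Hu, J. and Wang, M. (2023). Multiway spherical clustering via degree-corrected tensor block models. *IEEE Transactions on Information Theory*. doi:10.1109/TIT.2023.3239521.

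Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, 43(1):215–237.

Macgregor, P. and Sun, H. (2022). A tighter analysis of spectral clustering, and beyond. In *International Conference on Machine Learning*. arXiv:2208.01724.

Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. In *Advances in Neural Information Processing Systems*. arXiv:1309.4111.

Wang, M. and Zeng, Y. (2019). Multiway clustering via tensor block models. In *Advances in Neural Information Processing Systems*, pages 713–723.

Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29. arXiv:2108.08198.
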